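# Causal effects among post-treatment events generated by independent mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized trials record many post-treatment events, such as side effects, nonadherence, disease and death. Their effects on each other, and the direct effects of treatment, are usually obscured by unmeasured common causes. Piccininni and Stensrud showed that if one event is generated by independent mechanisms, the comparison of arms among individuals who avoid it is causal. We show that if all events are generated in this way, a two-arm trial can identify the whole causal system. The joint distribution of the unmeasured causes is unrestricted, and no exclusion restriction or proxy is used.

When the order of the events is known, each event may depend arbitrarily on its predecessors. We give an explicit formula and an observable condition that is necessary and sufficient for identification. When events trigger each other one at a time, the order and the graph may be unknown, and feedback is allowed. Given a baseline covariate with three levels, and for almost every distribution of the unmeasured causes, the direct effect of an event $u$ on an event $v$ is identified if and only if treatment reaches $u$ by a directed path that avoids $v$. The covariate is unnecessary if the path leaves out seven events. We apply the results to the stratum in which the birth weight paradox occurs.

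## 1. Introduction

Investigators often want to explain the result of a trial. They ask whether a side effect caused nonadherence, whether a complication caused death, or whether treatment harmed the patients who had that complication. Randomization does not answer these questions. Post-treatment events share unmeasured causes, and conditioning on one of them makes the arms incomparable [1].

Separable effects give such questions an interventionist meaning [2, 3]. Their identification has typically relied on measuring the common causes [3, 4] or proxies for them [5]. Piccininni and Stensrud [6] found an exception. When treatment and unmeasured causes produce an event through independent mechanisms, the arms remain comparable among those who do not have the event. This leaves open what happens to those who do have it, and whether the event itself affects the outcome. In the birth weight paradox, these are the two disputed questions [7, 8].

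Several methods tolerate unmeasured confounding under other restrictions. Heteroscedasticity identifies the coefficients of outcome models that are linear in one or several mediators [9–11], following [12, 13]. Treatment-by-covariate interactions can serve as instruments [14]. A multiplicative model for an exposure identifies its effect among the exposed when the instrument has no direct effect [15]. Heteroscedasticity has also been used to recover an unknown acyclic graph [16]. Linear systems with feedback and hidden variables can be recovered from covariances under shift interventions, which requires at least three environments [17].

Here we assume independent mechanisms for every event, including the mechanisms by which events cause each other. This is stronger than the assumption in [6], and it allows us to recover the whole system. Theorem 1 covers events with a known order, arbitrary interactions among them, and truncation by death. Theorem 2 gives an exact graphical criterion when the graph is unknown, may contain cycles, and only the final set of events is recorded. To our knowledge, neither result has a counterpart for binary events with unrestricted confounding. We also treat interactions between treatment and earlier events, larger sufficient causes, and continuous time.

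## 2. Setup and notation

Let $A\in\{0,1\}$ be a randomized treatment and $V=\{1,\dots,n\}$ a set of post-treatment events. Write $X\subseteq V$ for the events that an individual experiences, $X_v$ for the indicator of $v\in X$, and $[k]=\{1,\dots,k\}$. Let $L\in\{1,\dots,J\}$ be a baseline covariate, where $J=1$ means that no covariate is used. Every pair $(a,l)$ has positive probability, and
$$P_{al}(S)=\Pr(X=S\mid A=a,L=l).$$

An event can be produced by unmeasured causes, by treatment, or by other events:
$$X_v=U_v\vee D_v^{A}\vee H_v(X\setminus\{v\}).\tag{1}$$
Here $\vee$ is the logical OR, and the three binary terms are unobserved. The variable $D_v^a$ indicates that arm $a$ would trigger $v$. The random function $H_v(S)$ indicates that the set of events $S$ would trigger $v$. The set $U=\{v:U_v=1\}$ contains the events that unmeasured causes would produce by themselves. Its law is $\mu_l(e)=\Pr(U=e\mid L=l)$. The coordinates of $U$ may be arbitrarily dependent, so any collection of events may be confounded.

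We consider two settings in which (1) defines $X$.

* In the **ordered setting**, $H_v(S)$ depends only on $S\cap[v-1]$. Earlier events may cause or prevent later ones. Some events may be *terminal*, like death, so that nothing is recorded after them. By convention, $H_v$ ignores terminal events.
* In the **monotone setting**, each $H_v$ is nondecreasing, and $X$ is the smallest solution of (1). It is reached by starting with no events and letting them accumulate. Feedback is allowed, and all of $X$ is recorded.

Equation (1) is a noisy-OR structure [18]. Its monotone version is the triggering model of [19], here with an unobserved and dependent set of initial events.

## 3. Independent mechanisms

Consider a drug that can cause bleeding, kidney injury and death. Bleeding can injure the kidneys, and the two complications together may be particularly dangerous. Frail patients are prone to all three events. We allow this frailty to be arbitrary, but require that it does not alter the mechanisms started by the drug or by the complications.

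**Assumption 1.** The treatment $A$, the pair $(U,L)$, the pairs $(D_v^0,D_v^1)$ and the functions $H_v$, $v\in V$, are mutually independent.

Define
$$r_v(a)=\Pr(D_v^a=0),\qquad \rho_v=r_v(1)/r_v(0),\qquad q_v(S)=\Pr(H_v(S)=0).$$
Treatment directly raises the risk of $v$ if $\rho_v<1$, and lowers it if $\rho_v>1$. Risk that is present whatever the treatment and the other events is counted in $U_v$. This gives the normalization in the next assumption.

**Assumption 2.** All $r_v(a)$, $q_v(S)$ and $\mu_l(e)$ are positive, and $\max_a r_v(a)=\max_S q_v(S)=1$.

In the ordered setting, the probability of avoiding $v$ given arm $a$, history $S$ and $U$ is $r_v(a)q_v(S)(1-U_v)$. Each event thus follows a multiplicative survival model [1, 6].

For $\mathbf a=(a_v)\in\{0,1\}^V$, let $X^{\mathbf a}$ solve (1) with $D_v^{a_v}$ in place of $D_v^A$. We write $a$ for the constant vector. Let $X^{\mathbf a,T}$ be the solution when, in addition, all events outside $T$ are held at zero. A set in a subscript denotes a product:
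$$r_B(\mathbf a)=\prod_{v\in B}r_v(a_v),\qquad \rho_B=\prod_{v\in B}\rho_v,\qquad q_B(S)=\prod_{v\in B}q_v(S).$$

**Lemma 1.** *Under Assumptions 1 and 2, in either setting, let $S\subseteq T\subseteq V$ and $B=V\setminus T$. Then*
$$\Pr(X^{\mathbf a}=S\mid L=l)=r_B(\mathbf a)\,q_B(S)\,\Pr(X^{\mathbf a,T}=S,\ U\subseteq T\mid L=l).$$

**Lemma 2.** *Under the same assumptions, for every $T\subseteq V$ and $B=V\setminus T$,*
$$\sum_{S\subseteq T}\frac{\Pr(X^{\mathbf a}=S\mid L=l)}{r_B(\mathbf a)\,q_B(S)}=\Pr(U\subseteq T\mid L=l).\tag{2}$$
*Given $(r,q,\mu)$, these equations determine the law of $X^{\mathbf a}$. In the ordered setting, both lemmas also apply to the first $k$ events alone.*

Proofs are in Appendix A. Equation (2) is a version of the triangular final-size equations of epidemic theory [20]. Division by $q_B$ removes causal effects as in a multiplicative structural nested model [21].

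The right side of (2) does not depend on treatment. For $T=\emptyset$, this expresses the balance among event-free individuals that was used in [6]. Every other proper subset $T$ gives a further equality between the arms. A single randomization therefore supplies $2^n-1$ equations.

## 4. Causal effects

Suppose treatment has components $A_v$, each acting only through $D_v$, that all equal $A$ in the trial [2, 3]. Then $X^{\mathbf a}$ is the outcome under a modified treatment, and contrasts between values of $\mathbf a$ are separable effects. The decomposition is needed only for this interpretation.

**Definition 1.** In the ordered setting, let $\mathbf a^1$ and $\mathbf a^0$ equal $\mathbf a$ except that $a_v$ is set to $1$ and $0$. For a history $S\subseteq[v-1]$ without terminal events,
$$CSE_v(\mathbf a,S)=\mathbb E\big(X_v^{\mathbf a^1}-X_v^{\mathbf a^0}\mid X^{\mathbf a}\cap[v-1]=S\big).$$

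With two events and $S=\emptyset$, this is the effect identified in [6], for a binary outcome. We seek it for every $S$.

We also seek effects of the events themselves. The ratio $q_v(S)/q_v(S')$ compares the probabilities of avoiding $v$ when the other events are set to $S$ and to $S'$. It is a controlled direct effect.

A quantity is *identified* at a given system if it takes the same value in every system of the model that has the same observed law.

## 5. Identification

Consider the ordered setting without a covariate. Let $\mathcal H_k$ be the collection of subsets of $[k-1]$ that contain no terminal event. For $S\in\mathcal H_k$, let
$$P_a^k(S)=\Pr(X\cap[k]=S\mid A=a).$$
This is the observed probability of having history $S$ and then avoiding event $k$.

**Theorem 1.** *In the ordered setting, suppose Assumptions 1 and 2 hold.*

*(a) The treatment mechanisms are identified by*
$$\rho_k=\frac{\Pr(X_k=0\mid A=1,\ X\cap[k-1]=\emptyset)}{\Pr(X_k=0\mid A=0,\ X\cap[k-1]=\emptyset)}.$$

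*(b) The functions $q_1,\dots,q_n$ are all identified if and only if*
$$P_1^k(T)\neq\rho_{[k]\setminus T}\,P_0^k(T)\quad\text{for every $k$ and every nonempty }T\in\mathcal H_k.\tag{3}$$
*They are then given by the normalization $\max_S q_k(S)=1$ and the recursion*
$$\frac1{q_k(T)}=-\frac1{c_k(T,T)}\sum_{S\subsetneq T}\frac{c_k(S,T)}{q_k(S)},\qquad c_k(S,T)=\frac{P_1^k(S)/\rho_{[k]\setminus T}-P_0^k(S)}{q_{[k-1]\setminus T}(S)}.\tag{4}$$

*(c) Under (3), the law of the recorded events is identified under every intervention that sets the treatment components and fixes any set of nonterminal events. In particular, every $CSE_v(\mathbf a,S)$ is identified.*

*(d) Condition (3) holds for every $q$ and $\mu$ if $\rho_v<1$ for all nonterminal $v<n$, or if $\rho_v>1$ for all such $v$. It holds for almost every $\mu$ if all these $\rho_v$ differ from one. It fails if one of them equals one.*

*(e) Under (3), every observed law sufficiently close to the true one also belongs to the model.*

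To see why identification is possible, compare treated and untreated individuals with the same history. If treatment is harmful, the events of the treated were less often all produced by $U$. This imbalance is collider bias. Independence of the mechanisms determines how the imbalance arises, so the contrast between arms reveals the confounding. What remains of the association between history and outcome is causal.

By part (e), the model imposes no equality restrictions near a law satisfying (3). The data can still refute it, because (4) and (2) may return negative probabilities. The identified effects are smooth functions of the cell probabilities, so substituting sample proportions gives asymptotically normal estimators at the usual rate. Appendix C gives a version in continuous time.

### 5.1 Interaction between treatment and earlier events

So far, the direct effect of treatment on the survival ratio scale has been the same after every history. To remove this restriction, replace $D_v^a\vee H_v(S)$ by a single mechanism $H_v(a,S)$. These mechanisms are independent across events and independent of $(A,U,L)$. Let $Q_v(a,S)=\Pr(H_v(a,S)=0)$ be an arbitrary positive function with maximum one.

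**Proposition 1.** *In this ordered model, suppose that $A$ and $L$ are dependent given $X\cap[k]=T$, for every $k$ and every nonempty $T\in\mathcal H_k$. Then all $Q_v$, and all the laws in Theorem 1(c), are identified.*

The condition asks that collider bias be visible in a baseline covariate, which may be binary. As in [14], the covariate may predict every event but may not modify the mechanisms.

## 6. Independent mechanisms with feedback

Suppose now that participants complete a symptom checklist at the end of a trial. Insomnia may cause headache, headache may cause insomnia, and both may reflect unmeasured stress. The checklist does not say which came first.

**Assumption 3.** The setting is monotone and $H_v(S)=\bigvee_{u\in S}H_{uv}$, where the binary variables $H_{uv}$ are independent.

Write $q_{uv}=\Pr(H_{uv}=0)$, so that $q_v(S)=\prod_{u\in S}q_{uv}$. Let $G$ have an arrow $A\to v$ when $\rho_v\neq1$, and an arrow $u\to v$ when $q_{uv}<1$. The graph is unknown and may contain cycles. Identifying $q_{uv}$ includes deciding whether its arrow exists. Such networks have been learned without event times when the initial events are observed [22]. Here the initial events are hidden and confounded.

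Call a pair of distinct events $(u,v)$ *accessible* if $G$ has a directed path from $A$ to $u$ that avoids $v$. Below, "almost every" refers to Lebesgue measure on the probability vectors $(\mu_1,\dots,\mu_J)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and fix any values of $r$ and $q$.*

*(a) If $(u,v)$ is not accessible, then $q_{uv}$ is not identified, for any $J$ and any $\mu$.*

*(b) If $J\ge3$, then for almost every $\mu$, the mechanisms $r$ and every accessible $q_{uv}$ are identified. So is the law of $X^{\mathbf a}$ for every $\mathbf a$.*

*(c) Without a covariate, and for almost every $\mu$, the parameter $q_{uv}$ is identified whenever some directed path from $A$ to $u$ avoids $v$ and at least six other events.*

*(d) Suppose all arrows are known to respect the order $1,\dots,n$. Then, for every $\mu$ and without a covariate, $q_{uv}$ with $u<v$ is identified if and only if $u$ is a descendant of $A$.*

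With $J\ge3$ and almost every $\mu$, separable effects are thus identified whatever the graph. For $n\ge2$, Menger's theorem shows that the entire system is identified exactly when each event is either a child of $A$, or is reached from $A$ by two paths with no intermediate event in common.

Part (c) concerns an ordinary two-arm trial. If treatment directly affects each of at least eight events, the whole network is identified, including its feedback loops. Treatment need not act so widely. Suppose it directly affects just one event, which has arrows to the remaining eight or more. Then all effects among those remaining events are identified.

The qualification "almost every" cannot be removed when the order is unknown. With two events and no covariate, there are seven parameters and six observed probabilities. A continuous map from an open subset of $\mathbb R^7$ to $\mathbb R^6$ is not injective. Hence two systems containing all four arrows have the same observed law, and by (2) they differ in $(r,q)$. The ambiguity persists if we add unrelated events and a covariate independent of $U$.

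Appendix B allows sufficient causes that require several events at once.

## 7. The birth weight paradox among low-birth-weight infants

Let $A$ be maternal smoking, event 1 low birth weight, and event 2 infant death. As in [6], we treat smoking as unconfounded. Among low-birth-weight infants, mortality is lower when the mother smokes, and collider bias is the usual explanation [7]. Two questions remain. Does low birth weight itself cause death [8]? What does smoking do to these infants?

Under Theorem 1, $\rho_2$ is the observed survival ratio among infants of normal weight, in agreement with [6]. If $\rho_1\ne1$, recursion (4) answers the first question:
$$\frac{q_2(\{1\})}{q_2(\emptyset)}=\frac{P^2_1(\{1\})/\rho_2-P^2_0(\{1\})}{(1-\rho_1)\,P^2_0(\emptyset)}.\tag{5}$$

For a hypothetical example, take $\mu(\emptyset)=0.94$, $\mu(\{1\})=0.04$ and $\mu(\{2\})=\mu(\{1,2\})=0.01$. Let $\rho_1=0.95$, $\rho_2=0.99$ and $q_2(\{1\})=0.98$. Smoking is harmful, yet mortality among low-birth-weight infants is 13.4% with smoking and 21.6% without it. From the observed probabilities, (5) returns the true value $(0.08526-0.0392)/0.047=0.98$.

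This calculation assumes the same direct survival ratio in both strata. The second question therefore calls for the model of Proposition 1. Its balance equations for $T=\emptyset$ and $T=\{1\}$ give, at each level of $L$,
$$\frac{P_{1l}(\{1\})}{P_{0l}(\emptyset)}=\frac{Q_2(1,\{1\})}{Q_2(0,\{1\})}\cdot\frac{P_{0l}(\{1\})}{P_{0l}(\emptyset)}+(1-\rho_1)\frac{Q_2(1,\{1\})}{Q_2(0,\emptyset)},$$
where $\rho_1=Q_1(1,\emptyset)/Q_1(0,\emptyset)$.

As $l$ varies, the two observed ratios lie on a straight line. Its slope is the conditional separable effect of smoking among low-birth-weight infants, on the survival ratio scale. Smoking protects these infants exactly when the slope exceeds one. Two distinct points identify the slope, and a third provides a test of the model.

The model requires that low birth weight has the same effect however it was caused. We have not assessed this with data.

## 8. Conclusion

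When post-treatment events are generated by independent mechanisms, randomizing one treatment can identify how the events affect each other, and how treatment acts in every stratum. Theorems 1 and 2 state exactly when this happens for a known order and, given a three-level covariate and outside a null set, for an unknown network.

The assumptions need subject-matter support. In particular, unmeasured causes may confound the effects of events but may not modify their mechanisms. Some restriction of this kind is unavoidable, because an individual with $U_v=1$ is never seen without event $v$. Our results concern identification, and precise estimation may require large samples when histories are rare or treatment effects are weak.

## Appendix A. Proofs of main results

### Proof of Lemma 1

We first show that
$$\{X^{\mathbf a}=S\}=\{X^{\mathbf a,T}=S\}\cap\bigcap_{v\in B}\{U_v=D_v^{a_v}=H_v(S)=0\}.$$
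In the ordered setting solutions are unique, and both sides say that $S$ satisfies the equations for $v\in T$ and for $v\in B$.

In the monotone setting, either side implies $U_v=D_v^{a_v}=H_v(S)=0$ for $v\in B$. By monotonicity, the update maps of the full and restricted systems then agree on all subsets of $S$. If one map, iterated from $\emptyset$, converges to $S$, its iterates stay inside $S$. The other map therefore has the same iterates.

Finally, $X^{\mathbf a,T}$ is a function of $U$ and the mechanisms of events in $T$. The mechanisms of events in $B$ are independent of these and of $L$, and contribute the factor $r_B(\mathbf a)q_B(S)$. ∎

### Proof of Lemma 2

Divide Lemma 1 by $r_B(\mathbf a)q_B(S)$ and sum over $S\subseteq T$. The equation for $T$ gives the probability of $T$ in terms of the probabilities of its proper subsets, so the solution is unique. In the ordered setting, the first $k$ events form a system of the same kind. ∎

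### Proof of Theorem 1

Let $m(B)=\Pr(U\cap B=\emptyset)$. For $T\in\mathcal H_k$ and $B=[k]\setminus T$, Lemma 2 and randomization give
$$\sum_{S\subseteq T}\frac{P_a^k(S)}{r_B(a)q_B(S)}=m(B),\qquad a=0,1.\tag{A1}$$
The pairs $(k,T)$ correspond one to one to the nonempty sets $B$ that contain every terminal event preceding $\max B$. Call these sets *visible*. The numbers $P_a^k(S)$ are observed, and they determine the observed law by successive subtraction.

*Part (a).* Taking $T=\emptyset$ gives $P_1^k(\emptyset)/P_0^k(\emptyset)=\rho_{[k]}$. Divide by the same identity for $k-1$. The normalization then determines $r_k$ from $\rho_k$.

*Sufficiency in (b).* Equality of the two left sides of (A1) is equivalent to
$$\sum_{S\subseteq T}\frac{c_k(S,T)}{q_k(S)}=0.\tag{A2}$$
If $q_1,\dots,q_{k-1}$ are known, so is $c_k$. Condition (3) says that $c_k(T,T)\neq0$ for $T\neq\emptyset$. Induction on $|T|$ gives $q_k(T)/q_k(\emptyset)$ through (4), and the normalization gives $q_k$. Induction on $k$ completes this step.

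*Part (c).* Equation (A1) now gives $m(B)$ for all visible $B$. Set the components to $\mathbf a$ and fix the nonterminal events in a set $F$. Let $S\subseteq[k]$ contain no terminal event and agree with the fixed values. Its probability as the history of the first $k$ events is
$$\mathbb E\Big[\prod_{v\in[k]\setminus(S\cup F)}s_v\prod_{v\in S\setminus F}(1-s_v)\Big],\qquad s_v=r_v(a_v)\,q_v(S\cap[v-1])\,(1-U_v).$$
Expanding gives a known linear combination of values $m(B)$. Each such $B\subseteq[k]$ contains all terminal events of $[k]$, so it is visible or empty. Probabilities of histories that end in a terminal event follow by subtraction.

*Part (d).* By Lemma 1, $c_k(T,T)=r_B(0)q_k(T)(\pi_1-\pi_0)$, where
$$\pi_a=\sum_{e\subseteq T}\Pr(U\cap[k]=e)\prod_{v\in T\setminus e}\{1-r_v(a)q_v(T\cap[v-1])\}.$$
If $\rho_v<1$ on $T$, each term is at least as large for $a=1$, and the term $e=\emptyset$ is strictly larger. The case $\rho_v>1$ is symmetric. If $\rho_v\neq1$ for some $v\in T$, the coefficient of $e=T\setminus\{v\}$ in $\pi_1-\pi_0$ is nonzero. Failure of (3) then confines $\mu$ to the zero set of a nonzero linear form. If $\rho_v=1$, then $\pi_1=\pi_0$ for $T=\{v\}$ and $k=n$.

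*A construction.* Suppose an observed law $P'$ and normalized values $(r',q')$ are close to the true ones, and make the two left sides of (A1) equal for every $(k,T)$. Define $m'(B)$ as this common value for visible $B$, and put $m'(B)=m(B)$ otherwise. Set
$$\mu'(e)=\sum_{T\subseteq e}(-1)^{|e\setminus T|}\,m'(V\setminus T).$$
By Möbius inversion, $\sum_{e:\,e\cap B=\emptyset}\mu'(e)=m'(B)$. In particular, $\mu'$ sums to one. It is positive because it is close to $\mu$. Mechanisms with probabilities $q'$ exist: take $H_v(S)=1\{\xi_v>q_v'(S)\}$ with independent uniform $\xi_v$. The observed law of the system $(r',q',\mu')$ solves the same triangular equations (A1) as $P'$, and hence equals $P'$.

*Part (e).* Apply part (a) and recursion (4) to a nearby law $P'$. Under (3), the resulting $(r',q')$ depend continuously on $P'$, so the construction applies.

*Necessity in (b).* Let $k$ be the largest index at which (3) fails. Consider the matrix $c_k(S,T)$ indexed by nonempty members of $\mathcal H_k$, with zero entries unless $S\subseteq T$. It is triangular and has a zero on its diagonal. There is therefore a vector $z\ne0$ with $z(\emptyset)=0$ and $\sum_{S\subseteq T}c_k(S,T)z(S)=0$ for all $T$.

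Keep $r$ and $q_1,\dots,q_{k-1}$. Let $1/q_k'$ be proportional to $1/q_k+\eta z$, for small $\eta\neq0$. For $j>k$, define $q_j'$ by (4) using the new earlier functions. This is possible because (3) holds at $j$. All equations (A2) hold, and $q'\to q$ as $\eta\to0$. The construction gives a system with the same observed law and $q_k'\neq q_k$. ∎

### Proof of Proposition 1

Both lemmas hold, with the same proofs, when $Q_B(a,S)=\prod_{v\in B}Q_v(a,S)$ replaces $r_B(a)q_B(S)$. Thus, for $T\in\mathcal H_k$, $B=[k]\setminus T$ and each $l$,
$$\sum_{S\subseteq T}\frac{P^k_{1l}(S)}{Q_B(1,S)}=\sum_{S\subseteq T}\frac{P^k_{0l}(S)}{Q_B(0,S)},$$
where $P_{al}^k(S)=\Pr(X\cap[k]=S\mid A=a,L=l)$.

Suppose $Q_1,\dots,Q_{k-1}$ are known, and put $x_a(S)=Q_k(0,\emptyset)/Q_k(a,S)$. The equation for $T=\emptyset$ gives $x_1(\emptyset)$. For nonempty $T$, once proper subsets have been treated, we have $J$ linear equations in $x_0(T)$ and $x_1(T)$. Up to nonzero column factors, their matrix is $(P^k_{al}(T))_{l,a}$. Because $A$ and $L$ are marginally independent, this matrix has rank two exactly when they are dependent given $X\cap[k]=T$.

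Hence $x$ is identified, and the normalization gives $Q_k$. The counterfactual laws follow within each level of $L$ as in Theorem 1(c). ∎

### Proof of Theorem 2

We use a standard dimension count.

**Lemma 3.** *Let $M_t$ be a matrix with $N$ columns that depends smoothly on $t$ in an open subset of $\mathbb R^p$. Let $c$ be an integer with $Jc>p$. For almost every tuple of probability vectors $(\mu_1,\dots,\mu_J)$, there is no $t$ with $\operatorname{rank}M_t\ge c$ and $M_t\mu_l=0$ for all $l$.*

*Proof.* Fix a $c\times c$ minor. On the open set where it is nonzero, $M_t\mu_l=0$ expresses $c$ coordinates of $\mu_l$ smoothly in terms of $t$ and the other coordinates. The exceptional tuples in $\mathbb R^{JN}$ therefore lie in finitely many smooth images of sets of dimension $p+J(N-c)<JN$. They form a null set. This set is invariant under rescaling each $\mu_l$, so by Fubini's theorem it is also null in the product of simplices. ∎

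*Equations for a competing system.* Let $(r',q',\mu')$ satisfy Assumptions 1–3, with any graph, and have the same observed law. Put
$$t_{Av}=\rho_v/\rho_v',\qquad t_{uv}=q_{uv}/q'_{uv},\qquad t_{u,B}=\prod_{v\in B}t_{uv},$$
where the last definition includes $u=A$. Write (2) for the competitor in both arms, substitute Lemma 1 for the true system, and subtract. After removing a positive factor, we obtain
$$\sum_{e\subseteq T}M_t(T,e)\,\mu_l(e)=0\quad\text{for all }T\text{ and }l,\tag{A3}$$
where, with $B=V\setminus T$,
$$M_t(T,e)=t_{A,B}\,\mathbb E\Big[\prod_{x\in X^{1,T}}t_{x,B}\,\Big|\,U=e\Big]-\mathbb E\Big[\prod_{x\in X^{0,T}}t_{x,B}\,\Big|\,U=e\Big].$$
Set $M_t(T,e)=0$ if $e\not\subseteq T$. The expectations use the true mechanisms. The matrix $M_t$ is polynomial in $t$ and does not depend on $\mu$ or $l$.

*Effects along a path.* Call a path $A=w_0\to w_1\to\dots\to w_h$ *reduced* if none of $w_2,\dots,w_h$ is a child of $A$. A shortest path from $A$ to $u$ avoiding $v$ is reduced, and so are its initial segments. Let $W=\{w_1,\dots,w_h\}$ with $h\ge1$. For $T\supseteq W$ and $T\setminus W\subseteq e\subseteq T$, define
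$$d(T,e)=\Pr(w_h\in X^{1,T}\mid U=e)-\Pr(w_h\in X^{0,T}\mid U=e).$$
All events in $T\setminus W$ occur regardless of treatment, and $D^a_{w_i}=0$ for $i\geq2$. Treatment therefore matters only through $D^a_{w_1}$. By monotonicity,
$$d(T,e)=\{r_{w_1}(0)-r_{w_1}(1)\}\,\kappa(T,e),\tag{A4}$$
where $\kappa(T,e)\ge0$ is the probability that $w_h$ occurs when $D_{w_1}=1$ but not when $D_{w_1}=0$. The first factor is nonzero. If $e\cap W=\emptyset$, then $\kappa(T,e)>0$. Indeed, with positive probability $H_{w_iw_{i+1}}=1$ for $1\le i<h$ while every other $H_{xy}$ is zero.

*Identification of the mechanisms in (b) and (c).* Consider a reduced path of length $h\ge0$, with $h<n$, such that
$$J\,2^{k-1}>k^2\quad\text{for }n-h\le k\le n.\tag{A5}$$
We prove by induction on $h$ that, for almost every $\mu$, every competitor has $t_{w_iv}=1$ for all $0\le i\le h$ and all $v\notin W$.

Let $R=V\setminus W$ and $k=|R|$. By induction, outside a null set we may assume $t_{w_iv}=1$ for $i<h$ and $v\in R$. This is vacuous for $h=0$. Keep only the rows $T=W\cup Z$ of $M_t$, where $Z\subseteq R$, so that $B=R\setminus Z$. These rows depend on $t$ only through the $k^2$ numbers
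$$t_{xv},\qquad v\in R,\quad x\in(R\setminus\{v\})\cup\{w_h\}.$$

The columns $e\subseteq R$ form a square submatrix. It is triangular, because its entries vanish unless $e\subseteq Z$. Given $U=Z$, every event of $Z$ occurs, so its diagonal entries are
$$M_t(W\cup Z,Z)=(t_{w_h,B}-1)\;d(W\cup Z,Z)\prod_{z\in Z}t_{z,B}.$$
For $h=0$, the same formula holds with $d$ replaced by one. By (A4), an entry vanishes only if $t_{w_h,B}=1$.

Suppose $t_{w_hv}\ne1$ for some $v\in R$. Pair the subsets $B$ of $R$ that differ only in $v$. In each pair, at least one set has $t_{w_h,B}\neq1$. The triangular submatrix thus has at least $2^{k-1}$ nonzero diagonal entries, and its rank is at least $2^{k-1}$. By (A3), (A5) and Lemma 3 with $p=k^2$, such a competitor exists only for a null set of $\mu$. This completes the induction.

The maximum of $k^2/2^{k-1}$ over positive integers is $9/4$, and the ratio is below one for $k\ge7$. Hence (A5) always holds if $J\ge3$, and it holds for $J=1$ if $n-h\ge7$. The case $h=0$ identifies $r$. A shortest path to $u$ avoiding $v$ identifies $q_{uv}$. There are finitely many paths, so one null set covers them all.

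*Part (a).* Let $q'$ differ from $q$ only at inaccessible pairs. By Lemma 1, for every $\mathbf a$,
$$\sum_{S\subseteq T}\frac{\Pr(X^{\mathbf a}=S\mid L=l)}{r_B(\mathbf a)q'_B(S)}=\mathbb E\Big[1\{U\subseteq T\}\prod_{x\in X^{\mathbf a,T}}t_{x,B}\,\Big|\,L=l\Big].\tag{A6}$$
If $t_{x,B}\ne1$, then $(x,v)$ is inaccessible for some $v\in B$. No path from $A$ to $x$ then stays inside $T$, so the occurrence of $x$ in $X^{\mathbf a,T}$ does not depend on $\mathbf a$. The right side of (A6) is therefore a number $m_l'(B)$ that is free of $\mathbf a$, with $m_l'(\emptyset)=1$.

Decrease one inaccessible $q_{uv}$ slightly. Möbius inversion of $m'_l$ gives a positive probability vector $\mu_l'$. By Lemma 2, the system $(r,q',\mu')$ has the same observed law.

*The last statement of (b).* Outside the null set, every competitor has $r'=r$ and differs from $q$ only at inaccessible pairs. Equation (A6) in the control arm shows that its probability of $U\subseteq T$ given $L=l$ is $m'_l(B)$. By (A6), the true law of $X^{\mathbf a}$ then solves the competitor's equations (2), for every $\mathbf a$. Lemma 2 shows that the two laws agree.

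*Part (d).* Necessity follows from the construction in (a), which preserves the order when $u<v$. For sufficiency, $r$ is identified by Theorem 1(a). We use induction on $v$ and, for fixed $v$, on the distance from $A$ to $u$.

Let $W$ be the events on a shortest path from $A$ to $u$. Apply (A3) to the first $v$ events, with $T=W$ and $B=[v]\setminus W$. By the induction hypotheses and the known order, $t_{xy}=1$ for all $x\in W$ and $y\in B$, except possibly for $(x,y)=(u,v)$. The equation becomes
$$(t_{uv}-1)\sum_{e\subseteq W}\Pr(U\cap[v]=e)\,d(W,e)=0.$$
By (A4), the nonzero terms of the sum have a common sign, and the term $e=\emptyset$ is nonzero. Hence $t_{uv}=1$. ∎

## Appendix B. Sufficient causes with several components

Assumption 3 can be relaxed when treatment directly affects every event. In the monotone setting, suppose that each $\log q_v(S)$ is a polynomial of degree at most $d$ in the indicators of $S$, where $1\le d\le n-1$. This holds when $v$ has independent sufficient causes that each require at most $d$ other events. For $d=n-1$ it is no restriction. The mechanisms have $p=n\sum_{i=0}^d\binom{n-1}{i}$ parameters.

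**Proposition 2.** *In this model, suppose Assumptions 1 and 2 hold, $\rho_v\ne1$ for all $v$, and $J\,2^{n-1-d}>p$. Then $(r,q,\mu)$ is identified for almost every $\mu$. In particular, for fixed $d$ and all sufficiently large $n$, no covariate is needed.*

*Proof.* For a competitor, put $t_v(S)=q_v(S)/q_v'(S)$ and $t_B(S)=\prod_{v\in B}t_v(S)$. Equation (A3) holds with $t_B(X^{a,T})$ in place of the product over $X^{a,T}$. By Lemma 3, it suffices to show that $\operatorname{rank}M_t\ge2^{n-1-d}$ whenever $(r',q')\neq(r,q)$. Equation (2) then gives $\mu$.

If some $t_{Av}\ne1$, at least half of the diagonal entries $M_t(T,T)=(t_{A,B}-1)t_B(T)$ are nonzero, and we are done.

Otherwise, fix $u$ and take the rows $T=Z\cup\{u\}$ and columns $e$, with $Z,e\subseteq V\setminus\{u\}$. This submatrix is triangular, with diagonal entries
$$\{r_u(0)-r_u(1)\}\,q_u(Z)\,\{t_B(Z\cup\{u\})-t_B(Z)\}.$$
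Let $y_w$ indicate the absence of event $w$, and let $y_C=\prod_{w\in C}y_w$. Expand $\log t_v=\sum_C b_{v,C}\,y_C$, over $C\subseteq V\setminus\{v\}$, with $b_{v,C}=0$ for $|C|>d$. Then
$$\log t_B(Z)-\log t_B(Z\cup\{u\})=\sum_{F\ni u,\ 2\le|F|\le d+1}\ y_{F\setminus\{u\}}\sum_{v\in F\setminus\{u\}}b_{v,F\setminus\{v\}}.$$

Suppose this polynomial vanishes identically for every $u$. For a given $F$, each $b_{u,F\setminus\{u\}}$ then equals the sum of all $|F|$ such coefficients. Since $|F|\geq 2$, they are all zero. Thus each $t_v$ is constant, and $t_v(\emptyset)=1$ gives $q'=q$.

If $q'\ne q$, the polynomial is therefore nonzero for some $u$. Choose a monomial of maximal degree in it. After any assignment of the variables outside that monomial, the polynomial remains nonzero. It is consequently nonzero at $2^{n-1-d}$ or more points, and each gives a nonzero diagonal entry. ∎

## Appendix C. Identification in continuous time

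Consider finitely many types of recurrent or terminal events on $[0,\tau]$. Write $s=(t,j)$ for an event of type $j$ at time $t$. Let $U$ now be any random element independent of $A$. Given $(A,U)$, suppose the intensity at $s$, after a history $x$ of nonterminal events, is
$$A\,\alpha(s)+\beta(s,x)+\gamma(s,U).$$
The three functions are bounded and measurable, $\beta(s,\emptyset)=0$, and the intensity is positive for all arguments. Unlike the additive hazards mediation model of [23], this model contains an arbitrary unmeasured, time-varying common cause of all events.

**Proposition 3.** *If $\alpha(s)>0$ for all nonterminal $s$, then $\alpha$ and $\beta$ are identified almost everywhere. So is the law of the process when $A\alpha(t,j)$ is replaced by $a_j\alpha(t,j)$, for any components $a_j\in\{0,1\}$.*

*Proof.* Let $\mathcal A(t)$, $\mathcal B(t,x)$ and $\Gamma(t)$ be the integrals of $\alpha$, $\beta$ and $\gamma$ up to time $t$, summed over types. Let $x_{<s}$ be the part of $x$ that precedes $s$, and define
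$$M_t(e)=\mathbb E\Big[\exp\{-\Gamma(t)\}\prod_{s'\in e}\gamma(s',U)\Big],\qquad c_a(e,x)=\prod_{s'\in x\setminus e}\{a\alpha(s')+\beta(s',x_{<s'})\}.$$
Let $p_a(x,t)$ be the observed density of history $x$ up to time $t$, and let $\lambda_a(s\mid x)$ be the observed intensity at $s=(t,j)$. Put $\tilde p_a=\exp\{a\mathcal A(t)\}p_a(x,t)$. Expanding the counting process likelihood and averaging over $U$ gives, almost everywhere,
$$\tilde p_a=\exp\{-\mathcal B(t,x)\}\sum_{e\subseteq x}c_a(e,x)M_t(e),\tag{C1}$$
$$\{\lambda_a(s\mid x)-a\alpha(s)-\beta(s,x)\}\,\tilde p_a=\exp\{-\mathcal B(t,x)\}\sum_{e\subseteq x}c_a(e,x)M_t(e\cup\{s\}).\tag{C2}$$

For $x=\emptyset$, these equations give $\alpha(s)=\lambda_1(s\mid\emptyset)-\lambda_0(s\mid\emptyset)$, and then $M_t(\emptyset)$ and $M_t(\{s\})$. We now identify $\beta(s,x)$, $M_t(x)$ and $M_t(x\cup\{s\})$ by induction on $|x|$.

For nonempty $x$, the coefficients $c_a$ and the moments with $e\subsetneq x$ are known from shorter histories, and $c_a(x,x)=1$. Also $\tilde p_1>\tilde p_0$, because treatment increases the intensity at each point of $x$. Subtracting (C1) across arms removes $M_t(x)$ and identifies $\mathcal B(t,x)$. Either arm then gives $M_t(x)$. Subtracting (C2) across arms removes $M_t(x\cup\{s\})$ and leaves a linear equation for $\beta(s,x)$ with coefficient $\tilde p_1-\tilde p_0\neq0$. Either arm then gives $M_t(x\cup\{s\})$.

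The same two formulas, with $a_j\alpha(t,j)$ in place of $a\alpha(t,j)$, express the counterfactual densities and intensities in terms of identified quantities. ∎
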